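# Optimal Dimension Exponents for Derivative-Free $\ell_q$ Stationarity via Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function evaluations a randomized method needs to find $x\in\mathbb R^n$ with $\|\nabla f(x)\|_q\le\epsilon$, where $2\le q\le\infty$. We assume only that $\nabla f$ is $L$-Lipschitz in the Euclidean norm and that the initial optimality gap is at most $\Delta$. Let $T=L\Delta/\epsilon^2$. We prove that the least $\alpha$ for which $\tilde O(n^\alpha T)$ evaluations suffice, for all $n$ and $T$, is
$$\alpha(q)=\max\Big\{\frac2q,\ \frac{q}{4q-6}\Big\}.$$
The exponent changes form at $q=6$ and equals $1/4$ for the maximum norm. For $q\ge6$ and $T\le n^{(q-2)/(2q-3)}$, we determine the complexity itself: it is $T^{(3q-4)/(2q-4)}$, up to powers of $\log(nT)$. The upper bounds come from a method that stores unbiased gradient sketches and uses them to shift its iterate. The lower bounds hold for all randomized methods.

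## 1 Introduction

We consider the unconstrained minimization of $f:\mathbb R^n\to\mathbb R$ when only values of $f$ are available. Throughout, $\|\cdot\|$ denotes the Euclidean norm.

**Assumption 1.** For all $x,y$ we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$. The starting point satisfies $f(x^0)-\inf f\le\Delta$.

Write $T=L\Delta/\epsilon^2$. Gradient descent finds a point with $\|\nabla f\|\le\epsilon$ in $O(T)$ iterations. A derivative-free method that rebuilds a full-dimensional model in each iteration therefore spends $O(nT)$ evaluations.

Menickelly [1] proposed to reduce this cost by carrying a gradient estimate between iterations and correcting it with small, unbiased random sketches. He reported numerical gains, while regarding the factor $n$ as unavoidable in the worst case without restrictive assumptions. We determine how much of that factor randomization can remove. The answer depends on the norm in the stopping test.

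### 1.1 Related Work

The bound $O(n\epsilon^{-2})$ is attained by random directional methods [2] and by random subspace model-based methods [3, 4, 5]. These results use the Euclidean norm, and so apply to every $q\ge2$. We know of no published bound with a smaller power of $n$ at the rate $\epsilon^{-2}$ under Assumption 1 alone. Weaker dimension dependence is known for sparse or compressible gradients [6, 7, 8], for Hessians of small trace [9, 10], and for convex problems in $\ell_1$ geometry [11].

Our algorithm uses several familiar ideas. Running gradient sketches appear in SEGA [12] and in [1], and recursive estimates of gradient differences appear in SPIDER [13]. We arrange such differences in a binary tree, as in [14]. We locate large entries from random measurements, as in [15], and then take greedy coordinate steps.

Our lower bound builds on the use of hidden directions in [16] and on lower bounds for adaptive sensing [17].

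### 1.2 Motivation

Estimating every entry of a vector $g$ to accuracy $a$ takes about $\|g\|^2/a^2$ random measurements, up to logarithms. The cost of keeping a gradient estimate current is therefore governed by the squared changes of the gradient, summed over all time scales. Along an ordinary descent path, this sum can be much larger than the decrease in $f$.

We make the decrease in $f$ control this sum. Suppose the gradient changes by $\Gamma_1$ and then by $\Gamma_2$ over two stretches of a run. Perform the second stretch at a point shifted by $-\eta\Gamma_1$. To first order, this adds $\eta\Gamma_1^\top\Gamma_2$ to the change in $f$ along the unshifted path, and
$$\eta\,\Gamma_1^\top\Gamma_2=\tfrac\eta2\|\Gamma_1+\Gamma_2\|^2-\tfrac\eta2\|\Gamma_1\|^2-\tfrac\eta2\|\Gamma_2\|^2. \tag{1}$$
If $\eta$ grows with the time scale, summing (1) over a binary tree leaves a negative multiple of each squared change below the root. The vector $\Gamma_1$ is unknown, but an unbiased sketch of it turns out to suffice.

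### 1.3 Contributions and Organization

Methods know $L,\Delta,\epsilon$, may evaluate $f$ anywhere, and use exact real arithmetic. Let $\mathcal M_q(n,T)$ be the least budget with which some randomized method outputs $x$ with $\|\nabla f(x)\|_q\le\epsilon$, with probability at least $2/3$, for every $f$ satisfying Assumption 1.

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides a fixed power of $\log(nT/\delta)$, where $\delta$ is the failure probability. Exponents at $q=\infty$ are understood as limits.

**Theorem 1.** Let Assumption 1 hold, with $n,T\ge2$ and $0<\delta<1/2$. With probability at least $1-\delta$, a randomized method finds $x$ with $\|\nabla f(x)\|_q\le\epsilon$ using the following number of evaluations:
$$\tilde O\Big(T\min\big\{n^{\frac q{4q-6}},\,T^{\frac q{2q-4}}\big\}\Big)\ \text{ if }6\le q\le\infty,\qquad \tilde O\big(n^{2/q}T\big)\ \text{ if }2\le q\le6 .$$

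**Theorem 2.** Let $n,T\ge C$.

1. If $6\le q\le\infty$, then $\mathcal M_q(n,T)\ge c\min\big\{T/\log T,\ n^{\frac{q-2}{2q-3}}\big\}^{\frac{3q-4}{2q-4}}$.
2. If $2\le q\le6$ and $T\ge9n^{1-2/q}$, then $\mathcal M_q(n,T)\ge n/2$.

Take $T=n^{(q-2)/(2q-3)}$ in the first part and $T=Cn^{1-2/q}$ in the second. Together with Theorem 1, this gives the following.

**Corollary 1.** For $2\le q\le\infty$, the least $\alpha$ such that $\mathcal M_q(n,T)=\tilde O(n^\alpha T)$ for all $n,T\ge2$ is $\max\{2/q,\ q/(4q-6)\}$.

| $q$ | 2 | 4 | 6 | 12 | $\infty$ |
|---|---|---|---|---|---|
| $\alpha(q)$ | 1 | 1/2 | 1/3 | 2/7 | 1/4 |

When $T$ is below $n^{1-\alpha(q)}$ by a polylogarithmic factor, our method finishes before a single full interpolation set could be evaluated.

For deterministic methods the exponent is $1$ for every $q$, by a standard argument. Answer $0$ to fewer than $n/2$ queries $x^i$, and let $\hat x$ be the output. The projector onto the orthogonal complement of the vectors $x^i-\hat x$ has a diagonal entry at least $1/2$. That complement thus contains a unit vector $v$ with $\|v\|_\infty\ge2^{-1/2}$. The function $\sin(v^\top(x-\hat x))$ then defeats the method with $T=8$.

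Section 2 collects preliminaries. Section 3 presents the algorithm and proves Theorem 1. Section 4 proves Theorem 2. Two technical proofs are placed in appendices.

## 2 Preliminaries on Smoothing and Sketching

Let $h$ have a $1$-Lipschitz gradient, and put $h^\tau(x)=\mathbb E\,h(x+\tau z)$ with $z\sim\mathcal N(0,I_n)$. Then $\nabla h^\tau$ is $1$-Lipschitz, and
$$|h^\tau-h|\le n\tau^2/2,\qquad\|\nabla h^\tau-\nabla h\|\le\tau\sqrt n,\qquad\|\nabla h\|^2\le2(h-\inf h).\tag2$$

**Lemma 1.** Fix $x,d\in\mathbb R^n$ and $I\ge2$. Let $Y(z)=h(x+d+\tau z)-h(x+\tau z)$. With probability at least $1-e^{-I}$,
$$|Y-\mathbb EY|\le C\tau\sqrt I\,\Big(\|\nabla h^\tau(x+d)-\nabla h^\tau(x)\|+\tau\sqrt n+\tau\sqrt I\Big).$$

*Proof.* The Maurey–Pisier inequality [18] gives $\|Y-\mathbb EY\|_{L^I}\le C\sqrt I\,\big\|\|\nabla Y\|\big\|_{L^I}$. By (2),
$$\|\nabla Y(z)\|\le\tau\big(\|\nabla h^\tau(x+d)-\nabla h^\tau(x)\|+2\tau\sqrt n+2\tau\|z\|\big).$$
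The $L^I$ norm of $\|z\|$ is at most $\sqrt n+C\sqrt I$. Markov's inequality finishes the proof. ∎

The next lemma says that a sketch can be made to act as the exact vector plus Gaussian noise of a prescribed variance. It is proved in Appendix A.

**Lemma 2.** Let $\sigma>0$ and let $\ell\ge1$ be an integer. Let $g$ be either $\nabla f(x)$ or $\nabla f(x)-\nabla f(x')$, for given points $x,x'$. A procedure using only values of $f$ returns
$$\hat g=g+\sigma z+r,$$
where $z\sim\mathcal N(0,I_n)$ is independent of everything preceding the call. With probability at least $1-Cne^{-\ell}$, we have $\|z\|_\infty\le C\sqrt\ell$ and $\|r\|\le C\sigma\sqrt\ell$, and the call uses at most $C(\ell+\|g\|^2/\sigma^2)$ evaluations.

## 3 Nested Sketching

In this section $q\ge6$. Until the final rescaling, we assume $L=1$ and $f(x^0)-\inf f\le T$.

### 3.1 Parameters

Set
$$J=\lceil\log_2 8T\rceil,\qquad\ell=\lceil C\log(nT/\delta)\rceil,\qquad N=\ell^{10}\min\big\{n^{\frac q{4q-6}},T^{\frac q{2q-4}}\big\},$$
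with $C$ large, so that in particular $J\le\ell$. For each level $j=0,\dots,J$, define
$$a_j=\max\{2^{-j/(q-2)},n^{-1/q}\},\qquad s_j=\lceil2^j/a_j^2\rceil .$$
The sequence $a_j$ is nonincreasing, and $a_j^22^j$ is nondecreasing.

Call level $j$ *active* if $Na_j^2<2^j$ and $Na_j^22^j<T$. Let $\theta_j=1/(Na_i^2)$, where $i$ is the largest active level not exceeding $j$. Let $\theta_j=0$ if there is no such level. Finally, put
$$\eta_j=j\theta_j,\qquad\tau_j=\eta_ja_j/\ell^2,\qquad R_j^2=n\sum_{i\le j}\tau_i^2,\qquad f_j=f^{R_j/\sqrt n}.$$
Thus $f_0=f$, $f_j=(f_{j-1})^{\tau_j}$, and $\eta_j-\eta_{j-1}\ge\theta_j$.

**Lemma 3.** We have $Na_J^2\ge\ell^8$. For every $j$,
$$\eta_ja_j^2\le J/N,\qquad\eta_j\le\ell^{-7},\qquad\eta_jR_j^2\le\ell^{-9}2^j,\qquad R_j^2\le\ell^{-9}\min\{T,Na_j^22^j\}.$$

*Proof.* We have $a_J^{-2}\le\min\{n^{2/q},(16T)^{2/(q-2)}\}$. Since $q\ge6$, this gives $Na_J^2\ge\ell^8$. The first two displayed bounds then follow from $\theta_j\le1/(Na_j^2)$.

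The other two bounds are trivial unless some level $i\le j$ is active. Take the largest such $i$. Activity gives
$$N<2^{iq/(q-2)}\qquad\text{and}\qquad N2^{i(q-4)/(q-2)}<T.$$
Hence $N<T^{q/(2q-4)}$, which forces $N=\ell^{10}n^{q/(4q-6)}$. Moreover, $a_i^42^i\ge2^{i(q-6)/(q-2)}\ge N^{1-6/q}$. Therefore
$$n\le\ell^{-30}N^{4-6/q}\le\ell^{-30}N^3a_i^42^i .$$
Every $\tau_k$ with $k\le j$ is at most $J/(Na_i)$. It follows that $R_j^2\le\ell^{-27}Na_i^22^i$, which implies both bounds. ∎

### 3.2 The Algorithm

Let $\mathsf S_j(x,x')$ be the estimate of $\nabla f(x)-\nabla f(x')$ from Lemma 2, with $\sigma=a_j/\ell^2$. Define $\mathsf S_j(x)$ in the same way for $\nabla f(x)$. On the event in that lemma, each entry has error at most $a_j/(J+2)$.

**Algorithm 1 (Nested sketching).** Initialize a global iterate $x\gets x^0$ and call $\mathrm{Epoch}(J,0,\mathsf S_J(x^0))$.

The procedure $\mathrm{Epoch}(j,o,\hat g)$ is as follows.

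1. **(Store an anchor)** Set $p^j\gets x+o$ and $\hat g^j\gets\hat g$.
2. **(Test and step)** If $j=0$, do the following for $i=0,1,\dots,J$.
   - Compute $\tilde g=\hat g^i+\mathsf S_i(p^0,p^i)$.
   - If at least $s_i$ entries of $\tilde g$ have modulus at least $4a_i$, choose $s_i$ of them. Move each chosen coordinate of $x$ by $a_i$ against the sign of its entry, and **return** $i$.

   If all these tests fail, **halt** and output $p^0$.
3. **(Shift and recurse)** If $j\ge1$, do the following twice.
   - Set $w\gets-\eta_j\mathsf S_j(x+o,p^j)$.
   - Set $i\gets\mathrm{Epoch}\big(j-1,\ o+w,\ \hat g^j+\mathsf S_j(x+o+w,p^j)\big)$.
   - If $i\ge j$, or if this is the second pass, **return** $i$.

In the first pass of step 3, the shift $w$ is pure noise. It ensures that both passes work with the same smoothed function.

### 3.3 Analysis

The calls, which we name *epochs*, form a binary tree with at most $2^J$ leaves. Freeze the run just after any step, or when it halts. Each level then has at most one unfinished epoch.

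For an epoch $e$ of level $j$, let $p_e$ be its anchor. Let $d_e$ be the sum of its steps, and $E_e$ the sum of their squared lengths. Define
$$D_e=\nabla f_j(p_e+d_e)-\nabla f_j(p_e),\qquad \bar E_e=\max\{E_e,2^j\},$$
$$\Phi(e)=f_j(p_e+d_e)-f_j(p_e)-\tfrac{\eta_j}2\|D_e\|^2.$$
A step produced by test $i$ has squared length in $[2^i,2^{i+1}]$. By induction on $j$, every finished epoch has $E_e\ge2^j$.

We work on the event that the following two properties hold.

* Every sketch satisfies the bounds of Lemma 2.
* Write each shift as $w=v-\tau_jz-\eta_jr$, where $v=-\eta_j(\nabla f(x+o)-\nabla f(p^j))$. The bound of Lemma 1 holds for $h=f_{j-1}$, base point $x+o+v$, and noise $-z$. It holds simultaneously for all $m\ge0$ and all sums $d$ of $m$ single-coordinate moves of sizes $\pm a_i$, with $I=\ell(m+1)$.

The base point is determined before $z$ is drawn. There are at most $(2n(J+1))^m\le e^{\ell m/2}$ such sums $d$, and there are $O(JT)$ sketches. A union bound shows that the event has probability at least $1-\delta$. The second property lets us apply Lemma 1 even though later steps depend on $z$.

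On this event, the estimate in test $i$ has entrywise error at most $a_i$. Every chosen coordinate thus has true slope at least $3a_i$, of the estimated sign. Consequently,
$$\Phi(e)\le-2E_e\quad\text{for every leaf }e.\tag3$$

**Lemma 4.** If $e$ has level $j\ge1$, then
$$\Phi(e)\le\sum_{e'\text{ child of }e}\Big(\Phi(e')-\tfrac{\theta_j}4\|D_{e'}\|^2+\ell^{-3}\bar E_{e'}\Big).$$

*Proof.* Abbreviate $\eta=\eta_j$, $\tau=\tau_j$ and $R=R_j$. If $\eta=0$, there are no shifts at or below level $j$, and $\Phi$ is additive. So assume $\eta>0$.

Let the children $e_1,e_2$ have displacements $d_1,d_2$. If $e_2$ is absent, put $d_2=0$ and omit its terms. Set $p_1=p_e$ and $p_2=p_e+d_1$, and define
$$\Gamma_k=\nabla f_j(p_k+d_k)-\nabla f_j(p_k),\qquad X=\|\Gamma_1\|+\|\Gamma_2\|,\qquad\omega=\eta X+\sqrt\ell R .$$
Then $D_e=\Gamma_1+\Gamma_2$. The child $e_k$ has anchor $p_k+w_k$, where $w_k=v_k-\tau z_k-\eta r_k$. By (2) and Lemma 2,
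$$v_1=0,\qquad\|v_2+\eta\Gamma_1\|\le2\eta R,\qquad\|v_k\|+\|w_k\|+\|D_{e_k}-\Gamma_k\|\le C\omega.\tag4$$

We first remove the noise. The child $e_k$ makes at most $E_{e_k}/a_J^2$ single-coordinate moves. Lemma 1 therefore applies with some $I_k$ satisfying $\ell\le I_k\le2\ell\bar E_{e_k}/a_J^2$. The remainder $\eta r_k$ changes the increment of $f_{j-1}$ by at most $C\tau\sqrt\ell(X+\omega)$. Hence
$$f_j(p_k+v_k+d_k)-f_j(p_k+v_k)\le f_{j-1}(p_k+w_k+d_k)-f_{j-1}(p_k+w_k)+C\tau\sqrt{I_k}\big(X+\omega+\tau\sqrt{I_k}\big).$$

We next remove $v_2$. Taylor's inequality at $p_2$ and at $p_2+d_2$ gives
$$f_j(p_2+d_2)-f_j(p_2)\le f_j(p_2+v_2+d_2)-f_j(p_2+v_2)-v_2^\top\Gamma_2+\|v_2\|^2 .$$
By (4), the last two terms total at most $\eta\Gamma_1^\top\Gamma_2+C\eta\omega(X+\omega)$.

Add these inequalities and apply (1). Then use (4) to replace $\Gamma_k$ by $D_{e_k}$. We obtain
$$\Phi(e)-\sum_k\Phi(e_k)\le-\frac{\eta-\eta_{j-1}}2\sum_k\|D_{e_k}\|^2+\mathcal E,$$
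where
$$\mathcal E=C\eta\omega(X+\omega)+C\sum_k\tau\sqrt{I_k}\big(X+\omega+\tau\sqrt{I_k}\big).$$

Put $u=\sqrt\eta X$ and $b^2=\sum_k\bar E_{e_k}\ge2^{j-1}$. Lemma 3 gives
$$\sqrt\eta\,\omega\le\ell^{-7}u+C\ell^{-4}b,\qquad\tau\sqrt{I_k}\le C\ell^{-4}\sqrt\eta\,b .$$
Thus $\mathcal E\le C\ell^{-4}(u^2+b^2)$. By (4), $u^2\le C\eta\sum_k\|D_{e_k}\|^2+Cb^2$. Since $\eta\le\ell\theta_j$ and $\eta-\eta_{j-1}\ge\theta_j$, the lemma follows for large $\ell$. ∎

**Proposition 1.** With probability at least $1-\delta$, Algorithm 1 halts after $\tilde O(NT)$ evaluations, and its output satisfies $\|\nabla f\|_q\le10J$.

*Proof.* **Descent.** Let $E$ be the total squared length of all steps so far. With $j(e)$ the level of $e$, let
$$Q=\sum_{e\ne\text{root}}\theta_{j(e)+1}\|D_e\|^2 .$$
At level $j$, the numbers $\bar E_e$ sum to at most $E+2^j$. Summing Lemma 4 over the tree and using (3), we find $\Phi(\text{root})\le-E-Q/4+T$.

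Let $H=f_J(x)-\inf f\ge0$. By (2) and Lemma 3, $f_J(x^0)-\inf f\le2T$ and $\|D_{\rm root}\|^2\le4H+8T$. Hence $\Phi(\text{root})\ge H/2-3T$, and
$$H/2+E+Q/4\le4T.\tag5$$
Since $4T<2^J$, the root never returns. The algorithm must therefore halt in step 2. Also, level $j$ contains at most $CT/2^j$ epochs.

By (2) and (5), every value taken by $x$ has $\|\nabla f(x)\|\le5\sqrt T$. Suppose all offsets $o$ used so far have norm at most $\sqrt T$. Then the next shift satisfies
$$\|w\|\le12\eta_J\sqrt T+C\sqrt\ell R_J\le\sqrt T/J .$$
Each offset is a sum of at most $J$ shifts. By induction, throughout the run,
$$\|o\|\le\sqrt T,\qquad\|\nabla f(x+o)\|\le6\sqrt T.\tag6$$

**Stationarity.** Let $g$ be the gradient at the output. For each $j$, fewer than $s_j$ entries of $g$ have modulus at least $5a_j$. In particular $\|g\|_\infty\le5$.

Let $q<\infty$. The entries with modulus in $[5a_j,5a_{j-1})$ contribute at most $5^q2^{q/(q-2)}\le3\cdot5^q$ to $\|g\|_q^q$. The entries below $5a_J$ contribute at most $5^q$. This is immediate if $a_J=n^{-1/q}$. Otherwise it follows from (6), since their contribution is at most $(5a_J)^{q-2}\|g\|^2$. Thus $\|g\|_q\le5(3J+1)^{1/q}\le10J$.

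**Cost.** We claim that for each $j\ge1$,
$$a_j^{-2}\sum_{e:\ j(e)=j-1}\|D_e\|^2=\tilde O(NT).\tag7$$
There are three cases.

* If $j$ is active, the left side is at most $NQ$, and (5) applies.
* If $Na_j^22^j\ge T$, there are $O(T/2^j)$ terms. Each has $\|D_e\|^2\le CT$ by (6).
* Suppose $Na_j^2\ge2^j$. In an epoch of level $k$, the steps outside the last leaf have total squared length at most $k2^k$. This follows by induction, because a first child with a sibling ends with a step of squared length at most $2^k$. Each step has length at least $1$, so $\|D_e\|^2\le\|d_e\|^2\le2J^24^j+2E_e$. Summing proves (7).

Lemma 3 and (5) also give
$$\sum_eR_{j(e)}^2/a_{j(e)}^2=\tilde O(NT),\qquad (T+E+Q)/a_J^2=O(NT).\tag8$$

By Lemma 2, sketching a vector $g$ at level $j$ costs $\tilde O(1+\|g\|^2/a_j^2)$. The initial sketch is covered by (8).

Consider step 3 in an epoch of level $j$ with first child $e_1$. Each sketched vector has norm at most $2\|D_{e_1}\|+C\sqrt\ell R_j$. So (7) and (8) cover these sketches. Since $\eta_j^2\le\theta_j$, the shifts also satisfy
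$$\|w\|^2\le2\theta_j\|D_{e_1}\|^2+C\ell R_j^2.\tag9$$

Finally, test $i$ is reached only in the last leaf of the enclosing epoch $e$ of level $i$. The vector it sketches has norm at most
$$\|D_e\|+2R_i+\sqrt{E_e}+\sum\|w\|,$$
where the sum runs over the $i$ shifts between $e$ and that leaf. For fixed $i$, different epochs involve different shifts. Hence (7)–(9), together with $\|D_{\rm root}\|^2\le CT$, bound the total cost of the tests by $\tilde O(NT)$. ∎

*Proof of Theorem 1.* Let $q\ge6$ and $K=C\log(2T)$. Apply Proposition 1 to
$$\tilde f(x)=\frac{LK^2}{\epsilon^2}\,f\Big(x^0+\frac{\epsilon x}{KL}\Big),$$
stopping if the stated budget is exceeded. This function has a $1$-Lipschitz gradient and gap at most $K^2T$. For large $C$, the corresponding $J$ satisfies $10J\le K$, which gives accuracy $\epsilon$ for $f$.

For $q<6$, use the result for $q=6$ with tolerance $\epsilon n^{1/6-1/q}$. Hölder's inequality gives the required accuracy, at cost $\tilde O(n^{1/3}\cdot n^{2/q-1/3}T)$. ∎

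## 4 Lower Bounds

The second part of Theorem 2 is elementary. Take $f(x)=\frac12\|x\|^2-g^\top x$, with $g\sim\mathcal N(0,I_n)$ and $x^0=0$. After at most $n/2$ evaluations, $g$ remains standard Gaussian on a subspace of dimension at least $n/2$. With probability $1-o(1)$, the gap is at most $n$ and the output satisfies $\|x-g\|>\sqrt n/3$. Then $\|\nabla f(x)\|_q>n^{1/q}/3$, as required.

For the first part, fix $q\ge6$. Our function has many stages. Each stage hides a sparse descent direction under a fresh dense gradient of norm about $G$. A method could align its iterate with the dense part and so cancel the slope between stages. We prevent this with steeper exits, which open only after such an alignment.

### 4.1 The Construction

Let $G$ be a large integer; $o(1)$ refers to $G\to\infty$. Set
$$a=G^{-1/(q-2)},\qquad s=\lceil G/a^2\rceil,\qquad n_0=sG^3,\qquad d=\lceil48\log G\rceil .$$
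Then $G\le sa^2\le2G$ and $as^{1/q}\ge1$. Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\kappa(t)=1-\beta(|t|)$.

**Switches.** A *switch* $l$ consists of a variable $y_l\in\mathbb R^d$, a slope $\lambda_l$, and an independent uniformly random unit vector $u_l$. Let $\Lambda$ be the largest power of two not exceeding $c_0\sqrt G$, where $c_0$ is a small constant. Switches are arranged in ordered lists:

* one *gate list* of $G$ switches of slope $1$;
* for each $\lambda\in\{1,2,4,\dots,\Lambda\}$, a *$\lambda$-list* of $\lceil G/\lambda^2\rceil$ switches of slope $\lambda$.

There are at most $3G$ switches. Define
$$\rho_l=(\lambda_l^2+\|y_l\|^2)^{1/2},\qquad z_l=u_l^\top y_l-\rho_l/2 .$$
Let $P_l$ vanish on $(-\infty,0]$. Let its derivative interpolate linearly between $(0,0)$, $(\lambda_l,1)$, $(5G,1)$ and $(6G,0)$, and vanish thereafter.

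**Lemma 5.** Fix $h\in[0,10\lambda_l]$. Suppose $z_l\le4G$, and either $z_l\ge G$ or $h=10\lambda_l$. Then the gradient of $\lambda_l\rho_l-4\lambda_lP_l(z_l+h)$ in $y_l$ has norm at least $\lambda_l/2$.

*Proof.* The gradient is $\lambda_l[(1+2p)v-4pu_l]$, where $v=y_l/\rho_l$ and $p=P_l'(z_l+h)$. If $z_l+h\ge\lambda_l$, then $p=1$, and the bracket has norm at least $1$.

Otherwise $z_l<-9\lambda_l$. Since $z_l\ge-3\rho_l/2$, we get $\rho_l>6\lambda_l$. Thus $\|v\|^2\ge35/36$, while $u_l^\top v<1/2$. So $v$ is at distance more than $1/2$ from the ray generated by $u_l$. ∎

**Cells.** For each set $A$ of switches, let
$$Z_A(y)=\sum_{l\notin A}(z_l/G-1)_+^2+\sum_{l\in A}(4-z_l/G)_+^2,\qquad\beta_A=\beta(Z_A),\qquad\beta_A^\circ=\beta(2Z_A).$$
The *cell* of $A$ is $\{Z_A<1\}$. In it, $z_l<2G$ for $l\notin A$ and $z_l>3G$ for $l\in A$. The cells are therefore disjoint.

In a cell, each nonzero term of $Z_A$ has $z_l\ge G$, and hence $\rho_l\ge2G$. The terms depend on different blocks of $y$. It follows that $\beta_A$ and $\beta_A^\circ$ have gradients bounded by $C_1/G$ and Hessians bounded by $C/G^2$, for an absolute constant $C_1$. Hessian bounds are understood almost everywhere. Put $K=16C_1$.

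**Hidden gradients.** Split the coordinates of $x\in\mathbb R^{n_0}$ into $s$ groups of size $G^3$. Independently for each $A$, let $I_A$ contain one uniformly random index from each group, and let
$$g_A=\xi_A-a\mathbf 1_{I_A},\qquad\xi_A\sim\mathcal N\big(0,(sG)^{-1}I_{n_0}\big).$$
There are at most $2^{3G}$ sets $A$. By Gaussian tail bounds, with probability $1-o(1)$,
$$\|\xi_A\|\le2G\quad\text{and}\quad\|\xi_A\|_\infty\le aG^{-1/4}\qquad\text{for all }A.\tag{10}$$

Let $\gamma$ be a small constant, fixed below. Choose a smooth odd function $\phi$ with $\phi(t)=t$ for $|t|\le\gamma a$, and with $|\phi|\le2\gamma a$, $0\le\phi'\le1$ and $|\phi''|\le C/(\gamma a)$. Applying $\phi$ entrywise, define
$$t_A(x)=g_A^\top\phi(x)/G,\qquad r_A(x)=\frac1s\sum_{i\in I_A}\kappa\Big(\frac{x_i}{\gamma a}\Big).$$
Suppose $y$ is in the cell of $A$, and $l$ is the first switch of its list outside $A$. Then set
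$$h_l=\begin{cases}10\,\beta_A(y)\,\kappa(2r_A(x))&\text{in the gate list},\\ 10\lambda\,\beta_A(y)\,\kappa(Kt_A(x)/\lambda)&\text{in the $\lambda$-list}.\end{cases}$$
In all other cases set $h_l=0$. Finally, define
$$B(x,y)=G\sum_A\beta_A^\circ(y)\,t_A(x)-4\sum_l\lambda_lP_l(z_l+h_l),\qquad W(y)=\sum_l\lambda_l(\rho_l-\lambda_l).$$

**Lemma 6.** Assume (10), let $\|x\|\le2G$, and let $G$ be large in terms of $\gamma$. Then $|B|\le C_2G^2$ and $\|\nabla B\|\le C_2G$, with $C_2$ independent of $\gamma$. The Hessian of $B$ is bounded in terms of $\gamma$ alone. Moreover, $\partial_{x_i}B\le o(1)a$, and
$$\partial_{x_i}B\le-(1-o(1))a\qquad\text{if }Z_A(y)=0,\ i\in I_A,\ |x_i|\le\gamma a .$$

*Proof.* We have $|t_A|\le6G$, $\|\nabla t_A\|\le3$ and $\|\nabla^2t_A\|=O(1/G)$. Also $\|\nabla r_A\|=O(G^{-1/2})$ and $\|\nabla^2r_A\|=O(1/G)$. Only these $O(\cdot)$ bounds involve $\gamma$. The first sum in $B$ has at most one nonzero term, so it obeys the stated size and smoothness bounds.

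For the second sum, use $0\le P_l\le6G$, $\sum_l\lambda_l=O(G)$ and $\sum_l\lambda_l^2=O(G\log G)$. The Hessian terms involving only the $z_l$ are block diagonal and bounded, because $\lambda_l|P_l''|\le1$ and $\lambda_l\|\nabla^2z_l\|\le1$.

At any point, at most one $h_l$ per list is nonzero. The factor $\kappa(Kt_A/\lambda)$ is locally constant for all but two values of $\lambda$. Those two lists and the gate list contribute $O(1)$ to the Hessian through $h_l$. Every other list contributes $O(\lambda/G)$, and these contributions have a bounded sum. The gradient terms involving $\nabla h_l$ total $O(\Lambda)$.

Finally, the derivative of the second sum in $x_i$ is $O(a\Lambda/G+1/(sa))=o(1)a$. The derivative of the first sum is $\beta_A^\circ g_{A,i}\phi'(x_i)$. Now (10) gives the last two claims. ∎

Call $(x,y)$ *terminal* if $y$ lies in the cell of some $A$, and either $A$ contains an entire list or $K|t_A(x)|\ge2\Lambda$.

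**Lemma 7.** Suppose $(x,y)$ is not terminal and $\|\nabla_{y_l}(W+B)\|\le1/8$ for every $l$. Then $Z_A(y)=0$ and $r_A(x)<1/2$ for some $A$.

*Proof.* Say that $l$ is *in transit* if $G<z_l<4G$. If no switch is in transit, then $Z_A(y)=0$ for $A=\{l:z_l\ge4G\}$.

Suppose first that $Z_A(y)>1/2$ for every $A$. Then some switch is in transit, and every $\beta_A^\circ$ vanishes near $y$. The dependence of the $h_l$ on $y$ contributes at most $C\Lambda^2/G$ to the gradient. This is at most $1/8$ for small $c_0$, which contradicts Lemma 5.

So $Z_A(y)\le1/2$ for some $A$. There $\beta_A=1$ and $\nabla\beta_A=0$. The $y$-gradient thus differs from the gradients in Lemma 5 by a vector of norm at most $C_1|t_A|=K|t_A|/16$.

If $K|t_A|\ge1$, choose the $\lambda$-list with $\lambda\le K|t_A|<2\lambda$. Its first switch outside $A$ has $h_l=10\lambda$. That block of the gradient has norm at least $\lambda/2-\lambda/8$, a contradiction.

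Hence $K|t_A|<1$. By Lemma 5, no switch is in transit, so $Z_A(y)=0$. The same lemma shows that the first gate switch outside $A$ has $h_l<10$. Therefore $r_A(x)<1/2$. ∎

We now extend the construction to all $x$. Let $H=\lceil\log_2\sqrt{n_0}\rceil$. For $1\le k\le H$, let $\chi_k(x)\in[0,1]$ be a fixed smooth function of $\|x\|/(2^kG)$, equal to $1$ on $[\frac12,1]$ and supported in $(\frac14,2)$. Define $\chi_0$ similarly, equal to $1$ on $[0,1]$ and supported in $[0,2)$. With a separate copy $y^k$ of the variable $y$ for each $k$, set
$$f(x,y^0,\dots,y^H)=\mu\|x\|^2+\sum_{k=0}^H4^k\Big[W(2^{-k}y^k)+\chi_k(x)B(2^{-k}x,2^{-k}y^k)\Big].$$
Choose the constant $\mu$ large in terms of $C_2$. Then take $\gamma=\min\{1/(12\mu),1/(16K)\}$.

**Proposition 2.** Assume (10). The function $f$ has at most $2n_0$ variables. It satisfies Assumption 1, starting from the origin, with $L=C$ and $\Delta=CG^2$. If $\|\nabla f\|_q\le1/(8\sqrt d)$, then $\|x\|\le2^HG$, and $(2^{-k}x,2^{-k}y^k)$ is terminal for the least $k\ge0$ with $\|x\|\le2^kG$.

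*Proof.* At most three cutoffs are nonzero at a point, and $\|\nabla^2W\|\le1$. Lemma 6 therefore bounds the Hessian of $f$. Also, $f(0)=0$ and $f\ge\mu\|x\|^2-C(G^2+\|x\|^2)\ge-CG^2$.

Differentiating the radial cutoffs produces a multiple of $x$ with coefficient $O(C_2)$. Hence
$$\nabla_xf=\mu'x+\sum_k2^k\chi_k(x)\,\nabla_xB(2^{-k}x,2^{-k}y^k)\qquad\text{for some }\mu'\in[\mu,3\mu].\tag{11}$$
If $\|x\|>2^HG$, this vector has norm at least $\|x\|\ge\sqrt{n_0}$. Its maximum norm is then at least $1$.

Otherwise take $k$ as in the statement. Then $\chi_k(x)=1$, and each switch block of $\nabla_{y^k}f$ has norm at most $1/8$. Suppose the scaled point is not terminal. By Lemma 7, more than $s/2$ indices $i\in I_A$ have $|x_i|\le2^k\gamma a$.

Only cutoffs of index at most $k+1$ are nonzero. For each such $i$, Lemma 6 and (11) give
$$\partial_{x_i}f\le2^ka\,(3\mu\gamma-1+o(1))\le-a/2 .$$
Thus $\|\nabla f\|_q\ge(a/2)(s/2)^{1/q}\ge1/4$, a contradiction. ∎

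### 4.2 Counting Evaluations

We need one fact about adaptive measurements, proved in Appendix B.

**Lemma 8.** Let $i$ be uniform on $\{1,\dots,p\}$, with $p\ge2$. A procedure adaptively chooses a bounded number of vectors $v_k\in\mathbb R^p$. It observes $b\,(v_k)_i+\zeta_k$, where the $\zeta_k$ are independent standard Gaussians. Let $Y$ be the transcript and $\omega=\sum_k\|v_k\|^2$. Then the mutual information satisfies
$$\mathcal I(i;Y)\le Cb^2\,\frac{\log p}p\,\mathbb E\omega .$$

**Proposition 3.** For a small constant $c$, a method making $m\le csG^2$ queries to $B$ in $\{\|x\|\le2G\}$ queries a terminal point with probability at most $1/4+o(1)$.

*Proof.* Fix the method's random seed. We use an auxiliary oracle that gradually reveals the vectors $u_l$. It determines the cell of a query by assuming $z_l\le0$ for every unrevealed switch.

If that cell is $A$, the query is *charged to $A$*, and the oracle does the following.

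* It announces $t_A(x)$.
* If more than $s/4$ indices $i\in I_A$ have $|x_i|>\gamma a/2$, we say $A$ is *hit*. The oracle then announces $I_A$ and reveals the first gate switch outside $A$.
* For each $\lambda<2K|t_A(x)|$, it reveals the first switch of the $\lambda$-list outside $A$.

It then returns the value of $B$ determined by this information, with the terms of unrevealed switches set to zero.

Unrevealed vectors are independent of the past. For a fixed nonzero $y_l$, we have $\Pr(u_l^\top y_l\ge\|y_l\|/2)\le e^{-d/8}$. So the oracle's assumption ever fails with probability at most $3Gme^{-d/8}=o(1)$. If it never fails, all returned values are correct. We may therefore analyze the auxiliary oracle.

Let $m_A$ count the queries charged to $A$. Let $X_A$ be the maximum of $(\xi_A^\top\phi(x)/G)^2$ over those queries, or zero if there are none. Put
$$S=\sum_A\big(X_A+\mathbf 1[A\text{ is hit}]\big).$$

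**A terminal query forces $S\ge c_1G$.** Each $A$ reveals at most one switch per list. Also, $t_A$ differs from $\xi_A^\top\phi(x)/G$ by at most $4\gamma\le1/(4K)$. Revealing the whole gate list thus takes $G$ sets that are hit. Revealing the whole $\lambda$-list takes at least $G/\lambda^2$ sets with $X_A\ge\lambda^2/(16K^2)$. Finally, $K|t_A|\ge2\Lambda$ implies $X_A\ge\Lambda^2/K^2$. In each case $S\ge c_1G$ for a constant $c_1>0$.

**Bounding $X_A$.** Condition on all randomness except $\xi_A$. The oracle depends on $\xi_A$ only through the linear measurements $\xi_A^\top\phi(x)$. Orthonormalize the vectors $\phi(x)$ in order of arrival, obtaining $v_1,v_2,\dots$. Each $\xi_A^\top v_k$ is conditionally $\mathcal N(0,1/(sG))$. Since $\|\phi(x)\|\le2G$,
$$\mathbb EX_A\le4\,\mathbb E\sum_k(\xi_A^\top v_k)^2\le\frac{4\,\mathbb Em_A}{sG}.\tag{12}$$

**Bounding hits.** Fix $A$ and condition on all randomness except $(\xi_A,I_A)$. Modify the oracle so that it ignores hits of $A$ and treats $r_A$ as zero. Stop after $m_0=\lfloor c_2sG\rfloor$ queries charged to $A$, where $c_2$ is a small constant.

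In this modified run, let $Y$ be the transcript, $m'$ the number of queries charged to $A$, and $\pi$ the probability of a hit. The two runs agree until a hit, so
$$\mathbb Em'\le\mathbb Em_A+m_0\pi .$$

Write $I_A=(i_1,\dots,i_s)$. These indices are independent, so
$$\mathcal I(I_A;Y)\le\sum_r\mathcal I\big(i_r;Y\mid(i_{r'})_{r'\ne r}\big).$$
Apply Lemma 8 to each term, with $p=G^3$, with $b^2=a^2sG\le2G^2$, and with the $v_k$ restricted to group $r$. The squared norms of these restrictions sum to at most $m'$. Hence
$$\mathcal I(I_A;Y)\le C\,\frac{\log G}G\,\mathbb Em'.\tag{13}$$

A query has at most $16G^2/(\gamma a)^2\le CsG$ entries of modulus above $\gamma a/2$. If $I_A$ were independent of $Y$, a hit would therefore have probability at most
$$m_0\,\frac{(Cs/G^2)^{\lceil s/4\rceil}}{\lceil s/4\rceil!}\le G^{-s/4}.$$
Use the variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Here $P$ is the joint law of $(I_A,Y)$, $Q$ is the product of its marginals, and $F=\frac s8\log G\cdot\mathbf 1[\text{hit}]$. With (13), this yields
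$$\pi\le C\,\frac{\mathbb Em_A+m_0\pi}{sG}+G^{-s/8}.$$
For small $c_2$, the term containing $\pi$ on the right can be absorbed. Adding $\Pr(m_A\ge m_0)\le\mathbb Em_A/m_0$, we obtain
$$\Pr(A\text{ is hit})\le\frac{C\,\mathbb Em_A}{sG}+2G^{-s/8}.\tag{14}$$

Sum (12) and (14) over all $A$. Since $\sum_Am_A\le m$ and $2^{3G}G^{-s/8}=o(1)$, we get $\mathbb ES\le Cm/(sG)+o(1)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2, first part.* One evaluation of $f$ can be simulated by at most three queries to $B$. By Proposition 2, a successful output identifies a terminal point, which we count as one more query. Proposition 3 and (10) thus give a lower bound of
$$c\,sG^2\ge c\,G^{(3q-4)/(q-2)}$$
evaluations.

The instance has dimension at most $4G^{(4q-6)/(q-2)}$, and $L\Delta/\epsilon^2\le CG^2\log G$. Choose $G^2$ to be a small constant multiple of $\min\{T/\log T,\ n^{(q-2)/(2q-3)}\}$. Add unused variables and rescale to obtain the theorem. ∎

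## 5 Conclusion

For exact evaluations and a Euclidean Lipschitz gradient, we determined the best power of $n$ in a bound $\tilde O(n^\alpha L\Delta/\epsilon^2)$ valid for all dimensions and accuracies. Stored unbiased sketches attain this power for every $2\le q\le\infty$, with no sparsity assumption and no geometry improvement.

For $q>6$, our bounds match at each individual pair $(n,T)$ only when $T\le n^{(q-2)/(2q-3)}$, up to logarithms. We have not excluded a smaller power of $n$ at higher accuracy, in exchange for an additive term polynomial in $n$. Our algorithm also relies on very small finite-difference increments and has large logarithmic factors. We make no claim about its performance with noisy values or in practice.

## Appendix A. Proof of Lemma 2

First suppose that inner products $u^\top g$ can be measured exactly. Average $(u^\top g)^2$ over $C\ell$ independent standard Gaussian vectors, and call the result $\nu$. With probability at least $1-2e^{-\ell}$, it lies between $\|g\|^2/2$ and $2\|g\|^2$.

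Set $m=\lceil10\nu/\sigma^2\rceil+10+\ell$. Then $m\ge5\|g\|^2/\sigma^2+\ell$, even if $\nu$ has an additional error of $\sigma^2$. Draw a standard Gaussian matrix $U\in\mathbb R^{m\times n}$ and an independent $z'\sim\mathcal N(0,I_n)$. Measure $y=Ug$ and return
$$\hat g=U^\top y/m+\big(\sigma^2-\|y\|^2/m^2\big)_+^{1/2}z'.$$

If $g=0$, take $z=z'$. Otherwise, let $\bar g=g/\|g\|$ and let $P$ project onto $g^\perp$. Conditionally on $m$ and $y$, the vector $P\hat g$ is $\mathcal N(0,\sigma_1^2P)$, where $\sigma_1=\max\{\sigma,\|y\|/m\}$. Therefore
$$z=P\hat g/\sigma_1+(\bar g^\top z')\,\bar g$$
is standard Gaussian and independent of the past.

The variable $\chi=\|y\|^2/\|g\|^2$ is chi-squared with $m$ degrees of freedom. With probability at least $1-Ce^{-\ell}$, we have $|\chi/m-1|\le4\sqrt{\ell/m}$ and $|\bar g^\top z'|\le\sqrt{2\ell}$. Then $\sigma_1=\sigma$, and $r=\hat g-g-\sigma z$ satisfies
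$$\|r\|\le\|g\|\,|\chi/m-1|+\sigma|\bar g^\top z'|\le C\sigma\sqrt\ell .$$
The bound on $\|z\|_\infty$ follows from a union bound.

Finally, forward differences with increment $t$ give $u^\top g$ with error at most $Lt\|u\|^2$, using at most four evaluations. Once the random vectors are drawn, the maps from the measurements to $\sqrt\nu$ and to $\hat g$ have known moduli of continuity. A first pass also bounds $\nu$. We can thus choose $t$ so that $\nu$ changes by at most $\sigma^2$ and $\hat g$ by at most $\sigma$. The latter error is included in $r$. ∎

## Appendix B. Proof of Lemma 8

Put $\Omega=p/(8b^2)$. Let $Y'$ be the transcript stopped just before $\sum_k\|v_k\|^2$ would exceed $\Omega$. The variable $V=\min\{\omega/\Omega,1\}$ is determined by $Y'$.

Let $P_i$ be the law of $Y'$ given $i$, and let $\bar P$ be the average of these laws. Let $P_0$ be the law of $Y'$ when the observations are pure noise. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\bar h$ be the average of $\mathsf H^2(P_0,P_i)$ over $i$.

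Since $\mathsf H^2\le\mathrm{KL}$, the chain rule gives
$$\bar h\le\frac1p\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{b^2\Omega}{2p}\,\mathbb E_0V=\frac{\mathbb E_0V}{16}.$$
Because $0\le V\le1$, we have $\mathbb E_0V\le2\mathbb E_iV+2\mathsf H^2(P_0,P_i)$. Averaging over $i$ and rearranging gives $\bar h\le\mathbb EV$.

Next, $dP_i/d\bar P\le p$, and $t\log t-t+1\le C(\log p)(\sqrt t-1)^2$ on $[0,p]$. The triangle inequality for $\mathsf H$ and the convexity of $\mathsf H^2$ then give
$$\mathcal I(i;Y')\le\frac{C\log p}p\sum_i\mathsf H^2(P_i,\bar P)\le4C\bar h\log p .$$
The rest of the transcript adds at most $\Pr(\omega>\Omega)\log p\le\mathbb EV\log p$ to the information. Since $\mathbb EV\le8b^2\,\mathbb E\omega/p$, the lemma follows. ∎
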